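# Subquadratic Propagation with Historical Activations: Stable Graph Networks, Finite-Horizon MDPs, and HMMs on Model-Generated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep graph convolutional network (GCN), backward induction for a Markov decision process (MDP), and the forward algorithm for a hidden Markov model (HMM) all alternate a cheap update with a product by a fixed $n\times n$ matrix. Each product needs the result of the previous one, so a step on a dense matrix takes about $n^2$ operations. We combine the control variate estimator of Chen, Zhu and Song with fast matrix multiplication to lower this exponent. For $L\ge n$ steps and accuracy $\varepsilon$, our randomized algorithms have the following amortized arithmetic cost per step, up to logarithmic factors:

- $n^{\omega-1+o(1)}$ for constant-width GCNs with nonexpansive layers, where $\omega<2.372$ is the matrix multiplication exponent;
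- $n^{1.53}$ per action for finite-horizon MDPs with time-invariant transitions;
- $n^{1.53}$ for the likelihood, filters and posterior marginals of any finite HMM, when the observations are drawn from the model and given in advance.

No sparsity, rank or mixing assumption is needed. For the GCNs, six sampled neighbors per node halve the squared error bound in every sweep, at any depth. Extending the HMM bound to all observation sequences would refute the NFA Acceptance hypothesis.

## 1 Introduction

Graph convolutional networks (Kipf & Welling, 2017) repeatedly average over neighbors and transform the result. Two older algorithms have the same form. Backward induction (Bellman, 1957) averages over next states and maximizes over actions. The forward algorithm (see Rabiner, 1989) propagates a distribution and reweights it by an observation. With a dense matrix, $L$ steps of any of them cost $\Theta(Ln^2)$.

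If the $L$ vectors were known beforehand, one fast matrix product would handle all of them. However, each vector is computed from the preceding product. For Boolean automata, this dependence is conjectured to rule out any polynomial saving (Bringmann et al., 2024).

Sampling makes each step cheap, but its cost grows polynomially with $1/\varepsilon$. Chen, Zhu & Song (2018) sample only the difference between the activations and a stored history, and aggregate the history exactly. They prove that, for fixed weights, their activations are exact after $L$ epochs. Every epoch still pays for a full aggregation at every layer. Their guarantee therefore leaves open whether sampling can reach the exact answer, to high precision, faster than exact propagation does.

We show that it can. The history of every layer is known when a sweep begins, so all the exact aggregations form a single matrix product. Only the sampled part remains sequential. The difficulty is to prove that a few sweeps suffice when a sweep covers a long block of layers and uses few samples. Table 1 lists the results.

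| Recursion | Samples per row for a block of $t$ steps | Cost per step |
|---|---|---|
| Nonexpansive GCN, constant width (Theorem 1) | $6$ | $n^{\omega-1+o(1)}$ |
| MDP, per action (Theorem 2) | $\tilde O(t)$ | $n^{1.53}$ |
| Max-norm nonexpansive recursion (Theorem 3) | $\tilde O(t^2)$ | $n^{1.69}$ |
| HMM, observations drawn from the model (Theorem 4) | $50t$ on average | $n^{1.53}$ |

*Table 1. Amortized arithmetic cost for $L\ge n$ steps with a fixed matrix, omitting logarithmic factors. Direct evaluation costs $n^2$ per step.*

To our knowledge, these are the first polynomial savings for these recursions that hold for unstructured dense matrices with polylogarithmic dependence on $1/\varepsilon$. The results are asymptotic and rely on fast matrix multiplication. They give no arithmetic saving on very sparse graphs.

## 2 Backgrounds

We describe the recursions, the cost model and the closest earlier work.

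### 2.1 Three Recursions

All our problems have the form

$$x_l=\phi_l(x_{l-1},Mx_{l-1}),\qquad l=1,\dots,L, \tag{1}$$

where $M$ is fixed, and $x_0$ and the maps $\phi_l$ are given.

**Stable graph networks.** Let $M=P$ be row-stochastic, and let $x_l(u)\in\mathbb R^d$ be the activation of node $u$. A layer computes $x_l(u)=\phi_{l,u}(x_{l-1}(u),(Px_{l-1})(u))$. We call the network *stable* if for each $l,u$ there is $\beta_{l,u}\in[0,1]$ such that, in the Euclidean norm,

$$\|\phi_{l,u}(a,b)-\phi_{l,u}(a',b')\|^2\le(1-\beta_{l,u})\|a-a'\|^2+\beta_{l,u}\|b-b'\|^2 . \tag{2}$$

A GCN with a 1-Lipschitz activation and weights of spectral norm at most one satisfies (2) with $\beta_{l,u}=1$. Symmetric normalization is also covered. Dividing each activation by the square root of the node's degree makes the matrix row-stochastic and preserves the Lipschitz constants of the node maps.

**Backward induction.** There are $n$ states and $A$ actions, with transition matrices $P_a$, rewards $r_l(u,a)\in[0,1]$ and terminal values $x_0\in[0,1]^n$. The optimal value with $l$ steps remaining is

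$$x_l(u)=\max_a\,[r_l(u,a)+(P_ax_{l-1})(u)]. \tag{3}$$

Here $M$ stacks the $A$ matrices.

**The forward algorithm.** A hidden chain $X_0,\dots,X_L$ has initial law $p$ and transition matrix $P$. State $v$ emits a symbol $y$ from a finite alphabet with probability $O(y\mid v)$. Given $y_0,\dots,y_L$, put $o_l(v)=O(y_l\mid v)$ and

$$x_0=o_0\circ p,\qquad x_l=o_l\circ(P^\top x_{l-1}), \tag{4}$$

where $\circ$ is the entrywise product. Then $Z_l=\|x_l\|_1$ is the likelihood of $y_0,\dots,y_l$. The vector $x_l/Z_l$ is the *filter*, the conditional law of $X_l$ given these symbols.

### 2.2 Matrix Multiplication

We count arithmetic operations, comparisons and uniform random draws at unit cost. After linear-time preprocessing, an alias table samples from a given distribution in constant time (Vose, 1991).

Let $\mathrm{MM}(n,t)$ be the cost of multiplying an $n\times n$ matrix by an $n\times t$ matrix. For $t\ge n$ it is at most $t\,n^{\omega-1+o(1)}$, where $\omega<2.372$ (Vassilevska Williams et al., 2024). A recent preprint reports $\omega\le9/4$ (OpenAI, 2026); we do not need that bound. The rectangular bounds of Le Gall & Urrutia (2018) imply

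$$\mathrm{MM}(n,\lceil n^{0.53}\rceil)=O(n^{2.06}),\qquad \mathrm{MM}(n,\lceil n^{0.313}\rceil)=n^{2+o(1)}. \tag{5}$$

### 2.3 Sampling and Variance Reduction

Neighbor sampling (Hamilton et al., 2017) has error bounds independent of the graph size (Sato et al., 2022). Multilevel estimators improve the dependence on accuracy (Syed & Wang, 2023; Şen et al., 2026). These costs are exponential in depth and at least quadratic in $1/\varepsilon$. Later work on historical activations mainly concerns training (Cong et al., 2021; Shi et al., 2023).

The estimator we use is that of Chen et al. (2018). It can also be read as the parareal iteration (Lions et al., 2001) with a random coarse solver. Repeated Monte Carlo correction of a residual goes back to Halton (1962). Speculative decoding (Leviathan et al., 2023) likewise pairs a cheap sequential pass with an expensive batched one.

For discounted MDPs, Sidford et al. (2018) introduced variance-reduced value iteration. Jin et al. (2024) reach time $\tilde O(An^2+AnH^2)$ for effective horizon $H$, which is cubic at $H=n$. Our MDP sample size is the finite-horizon counterpart of theirs, and its proof uses the total variance idea of Azar et al. (2013).

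### 2.4 Algebraic Speedups and Barriers

Time-invariant linear recursions can be batched by repeated squaring (Keller-Gehrig, 1985). For online Boolean matrix–vector products, a subpolynomial saving is known (Larsen & Williams, 2017), and Henzinger et al. (2015) conjecture that no polynomial saving exists.

For HMMs, Lifshits et al. (2009) exploit repetitions in the observations, and Backurs & Tzamos (2017) give conditional lower bounds for Viterbi decoding. Sharan et al. (2018) show that short windows predict model-generated observations well on average. Their guarantee does not determine the filter, or the likelihood to relative error $\varepsilon$.

## 3 Batched Control Variate Algorithm

### 3.1 Control Variate Estimator

Consider a block of layers, renumbered $0,\dots,t$, with input $x_0$. Let $x^k_l$ be the value computed at layer $l$ in sweep $k$. Start with $x^0_l=0$ for all $l$. For $k\ge1$, set $x^k_0=x_0$ and

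$$x^k_l=\phi_l\Big(x^k_{l-1},\;Mx^{k-1}_{l-1}+\widehat M\big(x^k_{l-1}-x^{k-1}_{l-1}\big)\Big). \tag{6}$$

Here $\widehat M(\Delta)$ is an unbiased estimate of $M\Delta$, drawn afresh at each use. We need two such estimates.

**Neighbor sampler**, for a matrix with stochastic rows. For each row $u$, draw $v_1,\dots,v_D$ independently from that row. Return $\frac1D\sum_i\Delta(v_i)$.

**Particle sampler**, for $M=P^\top$. Draw $N$ independent pairs $(u_i,v_i)$, with $u_i\sim|\Delta|/\|\Delta\|_1$ and $v_i\sim P(u_i,\cdot)$. Each pair adds $\operatorname{sign}(\Delta(u_i))\|\Delta\|_1/N$ to coordinate $v_i$. If $\Delta=0$, return zero. This is a signed version of a particle filter step (Gordon et al., 1993).

### 3.2 Variance Analysis

Put $\Delta=x^k_{l-1}-x^{k-1}_{l-1}$ and $\xi^k_l=\widehat M(\Delta)-M\Delta$. The second argument of $\phi_l$ in (6) is then $Mx^k_{l-1}+\xi^k_l$. Write

$$\mathrm{Var}_u(f)=\sum_vP_{uv}\|f(v)\|^2-\|(Pf)(u)\|^2 .$$

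**Proposition 1.** *Conditionally on all earlier samples, $\xi^k_l$ has mean zero. For the neighbor sampler, $\mathbb E\|\xi^k_l(u)\|^2=\mathrm{Var}_u(\Delta)/D$. For the particle sampler,*

$$\mathbb E\,\xi^k_l(v)^2\le\|\Delta\|_1\,(P^\top|\Delta|)(v)/N .$$

*Proof.* Both samplers average independent unbiased terms. A neighbor term has variance $\mathrm{Var}_u(\Delta)$. At coordinate $v$, a particle term has absolute value $\|\Delta\|_1$ with probability $(P^\top|\Delta|)(v)/\|\Delta\|_1$, and is zero otherwise. ∎

### 3.3 Implementation Details and Time Complexity

> **Batched propagation with historical activations**
>
> Build alias tables for the transition rows. Split the layers into consecutive blocks of length $t$; the last may be shorter. For each block, set the history to zero and repeat the following $K$ times:
>
> 1. Place the historical activations side by side and multiply them by $M$ in one matrix product.
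> 2. Compute the layers in order by (6).
> 3. Replace the history by the new activations.
>
> Output the last sweep, and pass its top layer to the next block.

Let $s$ be the cost of sampling and applying $\phi_l$ at one layer. For an $n\times n$ matrix and width $d$, the total cost is

$$O\Big(n^2+K\lceil L/t\rceil\big(\mathrm{MM}(n,td)+ts\big)\Big). \tag{7}$$

A longer block makes Step 1 cheaper per layer, but gives the sampling errors more room to accumulate. The next two sections bound this accumulation. We denote the final outputs by $\hat x_l$. Throughout, $\varepsilon\in(0,1/2]$ is the accuracy and $\eta\in(0,1/2]$ is the failure probability.

## 4 Theoretical Results

### 4.1 Stable Networks in Matrix Multiplication Time

For stable networks, the sample size does not depend on the block length.

**Theorem 1.** *Run the algorithm on a stable network with $t=L$ and $D\ge6$ neighbors. For every layer $l$ and node $u$,*

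$$\mathbb E\|\hat x_l(u)-x_l(u)\|^2\le\Big(\frac2{D-2}\Big)^KB^2 .$$

*Here $B^2=\max_v\|x_0(v)\|^2$ if every node map sends $(0,0)$ to $0$, and $B^2=L\max_{j,v}\|x_j(v)\|^2$ otherwise.*

*In particular, $D=6$ and $K=O(\log(nL(1+B)/\varepsilon\eta))$ give all activations within $\varepsilon$ with probability at least $1-\eta$. If $Ld\ge n$, the cost is $O(KLd\,n^{\omega-1+o(1)})$ operations and $KnL$ evaluations of node maps.*

A sweep is the full-batch analogue of an epoch in Chen et al. (2018). Thus, for stable networks without biases, the number of epochs needed for a given mean squared error is independent of depth. The proof is in Appendix A. Averaging removes exactly the variance of the error among neighbors, and the sampler adds back only a fraction of the current and previous variances.

If layer $l$ is stable only after division by $\rho_l\ge1$, we can rescale the activations and pay $2\log_2\prod_l\rho_l$ additional sweeps.

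The cost matches that of a matrix product contained in the problem. Let the odd layers ignore their input and load the columns of a matrix $F$. Let the even layers return the neighbor average. This network is stable, and its activations include $PF$.

### 4.2 Backward Induction

A maximum over actions does not satisfy (2). It can select a favorable sampling error at every step. A sample size nearly linear in $t$ controls this effect.

**Theorem 2.** *Consider (3) with $L\ge n^{0.53}$. With probability at least $1-\eta$, the algorithm computes all values within $\varepsilon$, together with a policy whose expected total reward is within $\varepsilon$ of optimal from every state. It uses*

$$O\big(A\,L\,n^{1.53}\log^2(nAL/\varepsilon\eta)\big)$$

*operations.*

With horizon $n$ and a constant number of actions, the cost falls from $n^3$ to $\tilde O(n^{2.53})$. The proof, in Appendix B, bounds the noise collected by every policy in terms of that policy's own suboptimality.

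### 4.3 General Max-Norm Recursions

With more samples, we can allow signed matrices and updates that couple the nodes.

**Theorem 3.** *Let $M$ be a real $n\times n$ matrix whose absolute row sums are at most one. Suppose each $\phi_l$ can be evaluated in $O(n)$ operations and satisfies*

$$\|\phi_l(a,b)-\phi_l(a',b')\|_\infty\le\max\{\|a-a'\|_\infty,\|b-b'\|_\infty\}.$$

*Suppose also that $\|x_l\|_\infty\le R$ for all $l$, where $R\ge1$, and that $L\ge n^{0.313}$. With probability at least $1-\eta$, all $x_l$ can be computed within $\varepsilon$ in the max norm using $O(Ln^{1.69}\log^2(nLR/\varepsilon\eta))$ operations.*

This covers finite-horizon turn-based stochastic games with time-invariant transitions, where $n$ counts the state–action pairs. The proof is in Appendix C.

## 5 Handling Observations

The normalized forward recursion is not nonexpansive. One observation can move all the posterior mass to a state that had negligible probability. We therefore control the error on average over the observations.

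### 5.1 Filtering and Likelihood

**Theorem 4.** *Run the algorithm on (4) with $N=50nt$ particles and $K\ge\max\{1,\log_2L\}$ sweeps. For every HMM and every $l$,*

$$\sum_{y_0,\dots,y_l}\mathbb E\|\hat x_l-x_l\|_1\le2L\,2^{-K}. \tag{8}$$

*Suppose that $L\ge n^{0.53}$ and that the observations are drawn from the HMM. Then $O(Ln^{1.53}\log(L/\varepsilon\eta))$ operations give*

$$\|\hat x_l-x_l\|_1\le\varepsilon Z_l\quad\text{for all }l,$$

*with probability at least $1-\eta$ over the observations and the samples.*

On this event, the sum of the entries of $\hat x_l$ lies in $(1\pm\varepsilon)Z_l$. Dividing $\hat x_l$ by that sum gives the filter within $4\varepsilon$ in $\ell_1$. If the data come from another law whose probabilities are at most $2^b$ times those of the model, (8) shows that $\lceil b\rceil$ additional sweeps suffice.

The proof is in Appendix D. It dominates the errors of each sweep by a nonnegative sequence that follows the HMM, and shows that the mass of this sequence halves from one sweep to the next.

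### 5.2 Smoothing

**Corollary 1.** *Suppose that $L\ge n$ and that the observations are drawn from the HMM. With probability at least $1-\eta$, all posterior marginals $\Pr(X_l=\cdot\mid y_0,\dots,y_L)$ can be computed within $\varepsilon$ in $\ell_1$ using $O(Ln^{1.53}\log(L/\varepsilon\eta))$ operations.*

Appendix E writes the backward messages as the forward vectors of a second HMM.

### 5.3 Arbitrary Observation Sequences

The NFA Acceptance hypothesis (Bringmann et al., 2024) includes the following case. Deciding whether a dense $n$-state nondeterministic automaton over a constant alphabet accepts a word of length $n$ requires $n^{3-o(1)}$ time.

A standard reduction shows why Theorem 4 needs a condition on the data. Given an automaton, create an HMM state $(q,\sigma)$ for each automaton state $q$ and letter $\sigma$, and let it emit $\sigma$. Add a start state that represents the initial automaton state, an absorbing accept state, and an absorbing dead state. Each of these three emits its own new symbol.

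From a state representing $q$, move uniformly among:

- the pairs $(q',\sigma')$ reached by an automaton transition from $q$;
- the dead state;
- the accept state, if $q$ is accepting.

A word, framed by the start and accept symbols, has positive likelihood exactly when the automaton accepts it. A multiplicative approximation decides this. The bound of Theorem 4 for every sequence would therefore refute the hypothesis for randomized algorithms in our cost model.

## 6 Conclusions

Historical activations separate a recursion into an exact part that can be batched and a sampled part that is cheap. For long recursions with a fixed dense matrix, this gives a truly subquadratic amortized cost per step. The method applies to stable graph networks, finite-horizon MDPs, max-norm nonexpansive recursions, and HMM inference on model-generated data. For stable networks, the cost is that of matrix multiplication up to logarithmic factors. We have not shown that the exponents $1.53$ and $1.69$ are optimal, and we have not analyzed bit complexity.

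## Appendix

When we analyze one block, $x_l$ denotes the exact recursion started from that block's actual input. We put $e^k_l=x^k_l-x_l$. Thus $e^0_l=-x_l$, and $e^k_0=0$ for $k\ge1$. At layer $l$ of sweep $k$, the sampler receives $\Delta=e^k_{l-1}-e^{k-1}_{l-1}$. All block estimates also hold for a shorter final block.

### A Proof of Theorem 1

Fix $k\ge1$ and condition on the samples drawn before layer $l$ of sweep $k$. By Proposition 1,

$$
\begin{aligned}
\mathbb E\|(Pe^k_{l-1})(u)+\xi^k_l(u)\|^2
&=\sum_vP_{uv}\|e^k_{l-1}(v)\|^2-\mathrm{Var}_u(e^k_{l-1})+\tfrac1D\mathrm{Var}_u(e^k_{l-1}-e^{k-1}_{l-1})\\
&\le\sum_vP_{uv}\|e^k_{l-1}(v)\|^2-\big(1-\tfrac2D\big)\mathrm{Var}_u(e^k_{l-1})+\tfrac2D\mathrm{Var}_u(e^{k-1}_{l-1}).
\end{aligned}
$$

Define the stochastic matrix $Q_l(u,v)=(1-\beta_{l,u})\mathbf 1_{u=v}+\beta_{l,u}P_{uv}$. Condition (2) gives

$$
\mathbb E\|e^k_l(u)\|^2\le\sum_vQ_l(u,v)\,\mathbb E\|e^k_{l-1}(v)\|^2
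+\beta_{l,u}\,\mathbb E\Big[\tfrac2D\mathrm{Var}_u(e^{k-1}_{l-1})-\big(1-\tfrac2D\big)\mathrm{Var}_u(e^k_{l-1})\Big]. \tag{9}
$$

Fix a target layer $m$ and node $u_*$. Let $\mu_m$ be the point mass at $u_*$, and put $\mu_{l-1}=\mu_lQ_l$. These distributions do not depend on $k$. Define

$$S_k=\sum_{l=1}^m\sum_u\mu_l(u)\,\beta_{l,u}\,\mathbb E\,\mathrm{Var}_u(e^k_{l-1}).$$

Average (9) under $\mu_l$ and sum over $l$. The squared errors telescope, and $e^k_0=0$, so

$$\mathbb E\|e^k_m(u_*)\|^2+\big(1-\tfrac2D\big)S_k\le\tfrac2DS_{k-1}.$$

Hence $S_k\le\frac2{D-2}S_{k-1}$, and

$$\mathbb E\|e^K_m(u_*)\|^2\le\Big(\frac2{D-2}\Big)^KS_0 .$$

Since $e^0_l=-x_l$, we always have $S_0\le L\max_{j,v}\|x_j(v)\|^2$. If the node maps send $(0,0)$ to $0$, then (2) also gives

$$\|x_l(u)\|^2\le\sum_vQ_l(u,v)\|x_{l-1}(v)\|^2-\beta_{l,u}\mathrm{Var}_u(x_{l-1}).$$

The same telescoping now yields $S_0\le\max_v\|x_0(v)\|^2$.

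For $D=6$, Markov's inequality and a union bound give failure probability at most $nL\,2^{-K}B^2/\varepsilon^2$. Sampling costs $O(nd)$ per layer, so (7) gives the running time. ∎

### B Proof of Theorem 2

Set

$$t=\lceil n^{0.53}\rceil,\qquad K=\Big\lceil\log_2\frac{14L^3(L+2)}\varepsilon\Big\rceil,\qquad\kappa=\ln\frac{2nALK}\eta,\qquad D=\lceil188\kappa t\rceil .$$

Let $\mathrm{Var}_{u,a}$ denote variance under $P_a(u,\cdot)$. Apply Bernstein's inequality conditionally at each use of the sampler, and take a union bound. With probability at least $1-\eta$, every use satisfies

$$|\xi^k_l(u,a)|\le\sqrt{\frac{2\kappa\,\mathrm{Var}_{u,a}(\Delta)}D}+\frac{4\kappa\|\Delta\|_\infty}{3D}. \tag{10}$$

The rest of the argument is deterministic on this event.

**One block.** Suppose the input is within $1$ of the true value. Then $\|x_l\|_\infty\le R:=L+2$ throughout the block. Define the gap of an action by

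$$c_l(u,a)=x_l(u)-r_l(u,a)-(P_ax_{l-1})(u)\ge0 .$$

For $k\ge1$,

$$e^k_l(u)=\max_a\big[(P_ae^k_{l-1})(u)+\xi^k_l(u,a)-c_l(u,a)\big]. \tag{11}$$

Take any deterministic, layer-dependent policy $\pi$ and any starting state $U_l$ at layer $l$. Draw $U_{j-1}\sim P_{\pi_j(U_j)}(U_j,\cdot)$. For functions $F_j(u,a)$, write

$$\Sigma[F]=\mathbb E\sum_{j=1}^lF_j(U_j,\pi_j(U_j)),$$

where the expectation is over this trajectory only. Put

$$\gamma=\Sigma[c],\qquad v^k_j(u,a)=\mathrm{Var}_{u,a}(e^k_{j-1}),\qquad\delta_k=2^{-k}tR .$$

We prove the following for every $l$, every policy and every starting state:

- **(a)** $\Sigma[v^k]\le9\delta_k(\delta_k+\gamma)$;
- **(b)** $\Sigma[|\xi^k|]\le\delta_k+\gamma$, for $k\ge1$;
- **(c)** $\|e^k_l\|_\infty\le\delta_k$.

For $k=0$, (a) and (c) follow from $\|e^0_j\|_\infty\le R$. Let $k\ge1$, assume the claims for $k-1$, and write $\delta=\delta_k$. We use induction on $l$. At $l=0$, the sums are empty and $e^k_0=0$. Assume the claims at all layers below $l$.

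*Proof of (a).* For $j<l$, the function $f_j=\delta-e^k_j$ takes values in $[0,2\delta]$. By (11), for $1\le j<l$ and every action,

$$f_j\le P_af_{j-1}+|\xi^k_j|+c_j .$$

Therefore $f_j^2-(P_af_{j-1})^2\le4\delta(|\xi^k_j|+c_j)$, and so

$$v^k_j=P_a(f_{j-1}^2)-(P_af_{j-1})^2\le P_a(f_{j-1}^2)-f_j^2+4\delta(|\xi^k_j|+c_j).$$

Sum along the trajectory for $1\le j<l$. The squares telescope to at most $4\delta^2$. By (b) at layer $l-1$, averaged over $U_{l-1}$, the remaining terms contribute at most $4\delta(\delta+2\gamma)$. The term $j=l$ satisfies $v^k_l\le\delta^2$, by (c) at layer $l-1$. The total is at most $9\delta(\delta+\gamma)$.

*Proof of (b).* At each layer $j\le l$, claim (c) gives $\|\Delta\|_\infty\le3\delta$. Also $\mathrm{Var}_{u,a}(\Delta)\le2v^k_j+2v^{k-1}_j$. Claim (a) for sweeps $k$ and $k-1$ gives

$$\Sigma[\mathrm{Var}(\Delta)]\le18\delta(\delta+\gamma)+36\delta(2\delta+\gamma)\le90\delta(\delta+\gamma).$$

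The arithmetic–geometric mean inequality, applied to (10), gives

$$|\xi^k_j(u,a)|\le\frac{\mathrm{Var}_{u,a}(\Delta)}{180\delta}+\frac{94\kappa\delta}D .$$

Thus $\Sigma[|\xi^k|]\le(\delta+\gamma)/2+\delta/2\le\delta+\gamma$.

*Proof of (c).* Equation (11) is backward induction with rewards $\xi^k-c$ and terminal value zero. Hence $e^k_l(u)=\max_\pi\Sigma[\xi^k-c]$. By (b), this is at most $\delta$. An optimal policy for the exact block has $\gamma=0$, so it is also at least $-\delta$.

**All blocks.** The exact recursion is nonexpansive in the max norm, so the block errors add. By induction over blocks, every output is within

$$\varepsilon':=L\delta_K\le\frac{\varepsilon}{14L}$$

of the true value. This also justifies the assumption on each input.

In the last sweep, $|\xi^K_l|\le2\|\Delta\|_\infty\le6\delta_K$. Every estimated action value is therefore within $7\varepsilon'$ of the true one. The maximizing action has true gap at most $14\varepsilon'$. The loss of a policy equals its expected sum of true gaps, which is at most $14L\varepsilon'\le\varepsilon$.

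Each block and sweep needs $A$ matrix products and $O(nAt^2\kappa)$ sampling operations. Equations (5) and (7) give the stated cost. ∎

### C Proof of Theorem 3

Set $t=\lceil n^{0.313}\rceil$, $K=\lceil\log_2(2LR/\varepsilon)\rceil$, $\kappa=\ln(2nLK/\eta)$ and $D=\lceil18\kappa t^2\rceil$.

For each nonzero row $M_u$, sample $v$ with probability proportional to $|M_{uv}|$. Average $D$ independent terms $\|M_u\|_1\operatorname{sign}(M_{uv})\Delta(v)$. These terms are unbiased and bounded by $\|\Delta\|_\infty$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ every use satisfies

$$\|\xi^k_l\|_\infty\le\|\Delta\|_\infty/(3t).$$

If a block's input is within $1$ of the true value, its exact trajectory is bounded by $2R$. Put $\delta_k=2^{1-k}R$, so that $\|e^0_l\|_\infty\le\delta_0$. Suppose $\|e^{k-1}_l\|_\infty\le\delta_{k-1}$ for all $l$. Then

$$\|e^k_l\|_\infty\le\|e^k_{l-1}\|_\infty+\frac{\|e^k_{l-1}\|_\infty+2\delta_k}{3t}.$$

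Induction on $l$ gives $\|e^k_l\|_\infty\le l\delta_k/t\le\delta_k$. The block errors add to at most $L\delta_K\le\varepsilon$.

By (5), each sweep costs $n^{1.687+o(1)}+O(\kappa n^{1.626})$ operations per layer. ∎

### D Proof of Theorem 4

Assign an independent random seed to each layer of each sweep. Call a vector at layer $l$ *causal* if it depends only on the observations and seeds up to that layer, including those of earlier blocks. Every $x^k_l$ is causal, because each column of the batched product depends only on the corresponding historical activation.

For a nonnegative causal vector $f$, let $\langle f\rangle$ be the sum of $\mathbb E\|f\|_1$ over all observation prefixes up to its layer. Write $T_lf=o_l\circ(P^\top f)$. Transition and emission probabilities sum to one, so

$$\langle T_lf\rangle=\langle f\rangle \tag{12}$$

for every nonnegative causal $f$ at layer $l-1$.

An *envelope* for sweep $k$ of a block is a nonnegative causal sequence $w_0,\dots,w_t$, independent of later sweeps, such that entrywise

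$$w_l\ge|e^k_l|,\qquad w_l\ge T_lw_{l-1}.$$

Its *mass* is $\langle w_t\rangle$. By (12), $\langle w_l\rangle$ is nondecreasing in $l$.

**Lemma 1.** *If sweep $k-1$ has an envelope of mass $m$, then sweep $k$ has an envelope of mass at most $m/2$.*

*Proof.* Let $w$ be the given envelope, and write $e_l=e^k_l$. Define $W_0=w_0/4$ and

$$g_l=\tfrac14(w_l-T_lw_{l-1})\ge0,\qquad W_l=\max\{T_lW_{l-1}+g_l,\;|e_l|\}.$$

Since $e_0=0$, the sequence $W$ is an envelope for sweep $k$. Induction on $l$ gives $W_l\ge w_l/4$. The sampler's input at layer $l$ therefore satisfies

$$|\Delta|\le W_{l-1}+w_{l-1}\le5W_{l-1}. \tag{13}$$

We track the potential

$$\Psi(e,W)=\sum_v\Big(\frac{e(v)^2}{W(v)}+W(v)\Big),$$

with $0/0=0$. Functions of this kind appear in pathwise proofs of martingale maximal inequalities (Beiglböck & Siorpaes, 2015). Let $\Phi_l$ be the sum of $\mathbb E\,\Psi(e_l,W_l)$ over observation prefixes. We pass from layer $l-1$ to layer $l$ in four steps.

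*Transition.* Put $\bar e=P^\top e_{l-1}$ and $\bar W=P^\top W_{l-1}$. By Cauchy–Schwarz,

$$\frac{\bar e(v)^2}{\bar W(v)}\le\sum_uP_{uv}\frac{e_{l-1}(u)^2}{W_{l-1}(u)} .$$

Summing over $v$ gives $\Psi(\bar e,\bar W)\le\Psi(e_{l-1},W_{l-1})$.

*Sampling.* Condition on the earlier samples, which determine $\bar e$ and $\bar W$. By Proposition 1 and (13),

$$\mathbb E\,\xi^k_l(v)^2\le25\|W_{l-1}\|_1\bar W(v)/N .$$

In particular, the noise vanishes wherever $\bar W$ does. It has mean zero, and $N=50nt$, so

$$\mathbb E\,\Psi(\bar e+\xi^k_l,\bar W)\le\Psi(\bar e,\bar W)+\frac{25n}N\|W_{l-1}\|_1\le\Big(1+\frac1{2t}\Big)\Psi(e_{l-1},W_{l-1}).$$

*Observation.* Multiplying both arguments by $o_l$ produces the pair $(e_l,T_lW_{l-1})$. It multiplies the $v$-th term of $\Psi$ by $O(y_l\mid v)$. Neither $\bar e+\xi^k_l$ nor $\bar W$ depends on $y_l$. Summing over $y_l$ therefore leaves the potential unchanged.

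*Enlarging the envelope.* Adding $g_l$ to the second argument raises $\Psi$ by at most $\|g_l\|_1$. Taking the maximum with $|e_l|$ does not raise it, because $s\mapsto e^2/s+s$ decreases on $(0,|e|]$.

Combining the four steps with (12) gives

$$\Phi_l\le\Big(1+\frac1{2t}\Big)\Phi_{l-1}+\frac{\langle w_l\rangle-\langle w_{l-1}\rangle}4,\qquad\Phi_0=\frac{\langle w_0\rangle}4 .$$

Hence $\langle W_t\rangle\le\Phi_t\le\exp(1/2)\,m/4\le m/2$. ∎

For sweep zero, $w_l=T_l\cdots T_1|x_0|$ is an envelope of mass $\langle|x_0|\rangle$. By Lemma 1,

$$\langle|e^K_l|\rangle\le2^{-K}\langle|x_0|\rangle\qquad\text{for every layer of the block.}$$

We now let $x_l$ denote the true forward vectors, for which $\langle x_l\rangle=1$. Let $\tau_b$ be the largest value of $\langle|\hat x_l-x_l|\rangle$ in the first $b$ blocks, with $\tau_0=0$.

The input of block $b$ has absolute mass at most $1+\tau_{b-1}$. By (12), exact propagation does not increase the absolute mass of its error. Thus

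$$\tau_b\le\tau_{b-1}+2^{-K}(1+\tau_{b-1}).$$

Since $L2^{-K}\le1$, we obtain $\tau_b\le(1+2^{-K})^L-1\le2L2^{-K}$. This proves (8).

When the observations come from the model, a prefix has probability $Z_l$. Hence (8) implies

$$\mathbb E\sum_{l=1}^L\frac{\|\hat x_l-x_l\|_1}{Z_l}\le2L^22^{-K}.$$

Take $K=\lceil\log_2(2L^2/\varepsilon\eta)\rceil$ and apply Markov's inequality. Sampling one layer costs $O(n+N)=O(nt)$, including the alias table for $|\Delta|$. With $t=\lceil n^{0.53}\rceil$, equations (5) and (7) give the running time. ∎

### E Proof of Corollary 1

Put $z_0=p$ and $z_l=P^\top x_{l-1}$, and let $b_l(v)=\Pr(y_l,\dots,y_L\mid X_l=v)$. Then

$$\Pr(X_l=v,\,y_0,\dots,y_L)=z_l(v)\,b_l(v).$$

Write $\tau=2L2^{-K}$. The forward algorithm computes $\hat x_l=o_l\circ\hat z_l$, where $\hat z_l$ does not depend on $y_l$. Summing out $y_l$ in (8) gives

$$\sum_{y_0,\dots,y_{l-1}}\mathbb E\|\hat z_l-z_l\|_1\le\tau. \tag{14}$$

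To estimate $b_l$, put $\lambda=1+1/L$ and define the row vector

$$\nu=\tfrac1n\mathbf 1^\top(I-P/\lambda)^{-1}.$$

It satisfies $\nu(v)\ge1/n$, $\|\nu\|_1=L+1$ and $\nu P\le\lambda\nu$. Computing it costs $O(n^{2.38})$, which is within the budget because $L\ge n$. The matrix

$$P'(v,u)=\frac{\nu(u)P(u,v)}{\lambda\,\nu(v)}$$

has row sums at most one. Make it stochastic by adding an absorbing state with any emission law.

Consider the HMM with this transition matrix, initial law $\nu/(L+1)$ and the original emissions. Feed it the observations in reverse order. We have $b_L=o_L$ and $b_l=o_l\circ Pb_{l+1}$. Its forward vector at time $L-l$, restricted to the original states, is therefore

$$\frac{\nu\circ b_l}{(L+1)\lambda^{L-l}} .$$

Run the algorithm on this HMM with independent seeds, and undo the scaling to obtain $\hat b_l$. Inequality (8) is a sum over all sequences, so it does not require the reversed observations to follow this model. Since $\lambda^L\le3$, it gives, for every $v$,

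$$\sum_{y_l,\dots,y_L}\mathbb E|\hat b_l(v)-b_l(v)|\le\tau':=3n(L+1)\tau. \tag{15}$$

Now use $|\hat z\hat b-zb|\le|\hat z-z||\hat b|+z|\hat b-b|$. The two estimates depend on disjoint observations and independent seeds. Each $b_l(v)$ sums to one over $y_l,\dots,y_L$, and $\|z_l\|_1$ sums to one over $y_0,\dots,y_{l-1}$. Thus (14) and (15) give

$$\sum_{y_0,\dots,y_L}\mathbb E\|\hat z_l\circ\hat b_l-z_l\circ b_l\|_1\le\tau(1+\tau')+\tau' .$$

Choose $K=O(\log(L/\varepsilon\eta))$ so that the right side is at most $\varepsilon\eta/(4(L+1))$. By Markov's inequality, with probability at least $1-\eta$ all $L+1$ errors are at most $\varepsilon Z_L/4$. Dividing each $\hat z_l\circ\hat b_l$ by the sum of its entries gives the posterior marginal within $\varepsilon$ in $\ell_1$. ∎
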